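# Optimal rates for L-estimation of a regression function: smoothness of the score and of the response

Claude

*Autonomous unpublished manuscript*

A conditional L-functional, such as a conditional trimmed mean, can be much smoother in the regressors than the conditional distribution that defines it. We determine how well it can then be estimated at an interior point from $n$ independent observations. Suppose that the functional is $\gamma$-smooth in $d$ regressors, while the conditional distribution function and the positive design density are $\beta$-smooth, $\beta\le\gamma$. Suppose that the score is bounded, vanishes near 0 and 1, and has as its worst irregularity an isolated power singularity of order $\nu\ge0$; trimming has $\nu=0$. Let $s\ge0$ be the smoothness in the response of a conditional density that is bounded away from zero on a central interval, and put $s=-1$ if no density is assumed. We prove that, for known smoothness indices, the minimax risk is $n^{-\rho+o(1)}$, where

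$$\rho=\min\left\{\frac{\gamma}{2\gamma+d},\ \Big(1+\frac d{2\gamma}+\frac d{4\beta}\Big)^{-1},\ \frac{(2+\nu+s)\beta}{2\beta+d}\right\}.$$

One derivative of the score is thus worth exactly one derivative of the response distribution. The rate is attained by a smoothed L-estimator with a fourth-order correction, which is asymptotically normal after undersmoothing if the first term is strictly the smallest. The lower bound holds already for the uniform design. No moments of the response are required.

Keywords: nonparametric regression, L-estimation, trimmed mean, minimax rate, higher-order bias correction

JEL Classification: C13, C14

## 1 Introduction

Local L-estimators protect kernel regression against outliers by averaging conditional quantiles with a score that ignores the tails. Boente and Fraiman (1994) computed them from an empirical conditional distribution function (cdf). Čížek, Tamine, and Härdle (2006) smoothed this cdf in the response as well. In their simulations, smoothing appeared most useful when many observations fell near a jump of the score. Their limit distribution shows no such effect, and the gains found for unconditional statistics leave the rate of convergence unchanged (Fernholz, 1997; Kozek and Jersky, 2013). Yet regularity of the score has long been known to substitute for regularity of the distribution in the central limit theorem for L-statistics (Stigler, 1973, 1974). This raises the question of what the two kinds of regularity are worth in regression.

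We show that they determine the optimal rate. The effect is invisible if the entire conditional cdf is assumed to be as smooth in the regressors as the regression function. That assumption is not needed for conditional means or medians, and it fails, for example, if a smooth regression function is observed with errors whose scale or shape varies irregularly. We therefore let the regression function have smoothness $\gamma$ and the conditional cdf only smoothness $\beta\le\gamma$. Under the conditions summarized in the abstract, we obtain the minimax exponent for all values of $d,\beta,\gamma,\nu$, and $s$. Scores with atoms, such as the median, are not covered.

The closest earlier methods use orthogonal moment equations. Olma (2021) and Kallus and Oprescu (2023) estimate conditional truncated means in such a way that a preliminary quantile estimate contributes only through its squared error; see also Escanciano and Gazzei (2026) for finite-dimensional summaries of conditional L-functionals. In our model with $s\ge0$, a squared-error remainder gives the rate $n^{-\gamma/(2\gamma+d)}+n^{-2\beta/(2\beta+d)}$. We show that this exponent is optimal for the trimmed mean if the density is merely bounded above and below. Whenever the second term dominates, any additional Hölder smoothness of the density, or any tapering of the score, improves the rate by a power of $n$.

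The first term of $\rho$ is the exponent of Stone (1980). The second arose for conditional variances (Shen et al., 2020) and for conditional treatment effects (Kennedy et al., 2024; see Hou and Li, 2026, for the uniform design). Terms like the third occur for functionals of limited smoothness (Ibragimov, Nemirovskii, and Khas'minskii, 1986; Lepski, Nemirovski, and Spokoiny, 1999). Our estimator builds on the Taylor corrections of Birgé and Massart (1995) and Kerkyacharian and Picard (1996) and on the truncated higher-order terms of Robins et al. (2008). Zhang, Liu, and Zhang (2026) use higher-order corrections for finite-dimensional treatment parameters, including quantile effects.

Two further ingredients are needed here. The first is a bound on the derivatives of an L-functional in which the two smoothness indices add up. The second is the lower bound. Moment matching (Lepski et al., 1999; Cai and Low, 2011) can hide a change of a nonsmooth functional within one small cell. Here, however, the functional must remain smooth across cells, and the design has no gaps in which to pass from one cell to the next. We resolve this by superposing many known oscillations whose phases are hidden from the statistician.

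Section 2 introduces the model and the estimator. Section 3 states the results, and Section 4 uses them to compare scores and estimators. All proofs are collected in Appendix A.

## 2 L-estimation with a rough conditional distribution

### 2.1 *The model*

Let $X\in[0,1]^d$ have density $p$, and let $F_x$ be the cdf of $Y$ given $X=x$. For a score $J$ supported in $[\alpha,1-\alpha]$, $0<\alpha<1/2$, the L-regression function is

$$m_L(x)=\int_0^1J(u)F_x^{-1}(u)\,du. \tag{1}$$

For continuous $F_x$, this equals $\int yJ\{F_x(y)\}dF_x(y)$. We estimate $m_L(x_0)$ at a fixed point $x_0\in(0,1)^d$. The leading examples are the scores

$$J(u)\propto(u-\alpha)_+^\nu(1-\alpha-u)_+^\nu,\qquad\nu\ge0, \tag{2}$$

where $t_+^0=\mathbf 1\{t>0\}$, so that $\nu=0$ gives the trimmed mean.

For $t>0$, the Hölder norm $\|g\|_{C^t}$ is the maximum of the supremum norms of the derivatives of order below $t$ and of the Hölder constants, with exponent $t-\lceil t\rceil+1$, of the derivatives of order $\lceil t\rceil-1$. By $\|g\|_{C^0}$ we mean the essential supremum.

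The response is scaled so that its central quantiles lie in $[0,1]$. Let $\mathcal F_{-1}$ consist of all nondecreasing $F:[0,1]\to[0,1]$ with $F(0)\le\alpha/2$ and $F(1)\ge1-\alpha/2$. Fix $L\ge2+\int|J|$. For $s\ge0$, let $\mathcal F_s$ consist of the absolutely continuous $F\in\mathcal F_{-1}$ with $F'\ge1/L$ and $\|F'\|_{C^s}\le L$. These classes are convex. If the restriction of $F_x$ to $[0,1]$ belongs to one of them, then $m_L(x)=T(F_x)$, where

$$T(F)=\int_0^1\Phi\{F(y)\}\,dy,\qquad\Phi(v)=\int_v^1J(u)\,du.$$

### 2.2 *The pilot estimate and the smoothed score*

Let $K$ be a bounded kernel supported in $[-1,1]^d$, with integral one and vanishing moments of degrees $1,\dots,\lceil\gamma\rceil$. Write $K_t(x)=t^{-d}K(x/t)$ and put

$$\delta=n^{-\beta/(2\beta+d)},\qquad b=\delta^{1/\beta},\qquad\text{so that}\quad nb^d\delta^2=1.$$

Set aside a subsample $S_0$ of size $\lceil n/\log n\rceil$. Divide the remaining sample $S$ into four nearly equal parts $S_1,\dots,S_4$.

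For $x$ near $x_0$, let $x'$ be the nearest point of a grid with mesh $\delta^{1/\min(\beta,1)}$. Define

$$\tilde p(x)=\max\Big\{\frac1{2L},\ \frac1{|S_0|}\sum_{l\in S_0}K_b(x'-X_l)\Big\},\qquad
\check F_x(y)=\frac{\sum_{l\in S_0}K_b(x'-X_l)\mathbf 1\{Y_l\le y\}}{|S_0|\,\tilde p(x)}.$$

If $s=-1$, the pilot cdf is $\tilde F_x=\check F_x$. If $s\ge0$, it is the element closest to $\check F_x$ in a fixed finite $\delta$-net of $\mathcal F_s$. Distances are measured in the supremum norm on $[0,1]$.

Next, take a compactly supported orthonormal wavelet basis of class $C^5$. Let $J_\delta$ be the expansion of $J$ truncated to the levels $l$ with $2^{-l}\ge\delta$, and let $T_\delta$ be the functional $T$ with score $J_\delta$. This smoothing acts on the probability scale, and $\delta$ plays the part of a bandwidth in the response direction. The derivatives of $T_\delta$ are

$$\Lambda_j(F;g_1,\dots,g_j)=-\int_0^1J_\delta^{(j-1)}\{F(y)\}\,g_1(y)\cdots g_j(y)\,dy,\qquad1\le j\le5.$$

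### 2.3 *The corrected smoothed L-estimator*

Put $\pi(x)=p(x)/\tilde p(x)-1$ and $\Delta_x=\{1+\pi(x)\}(F_x-\tilde F_x)$. Given the pilot, both are affine in the distribution of $(X,Y)$. The Taylor polynomial of $T_\delta(F_x)$ of degree four in $(\Delta_x,\pi(x))$ is

$$T_\delta(\tilde F_x)+\sum_{r=1}^4\sum_{j=1}^rc_{jr}\,\Lambda_j(\tilde F_x;\Delta_x,\dots,\Delta_x)\,\pi(x)^{r-j},\qquad c_{jr}=\frac1{j!}\binom{-j}{r-j}. \tag{3}$$

We estimate its integral against $w(x)=K_h(x-x_0)$, where $h$ is a bandwidth.

To this end, each factor is resolved into levels. Let $K^0=K_b$ and $K^i=K_{2^{-i}b}-K_{2^{1-i}b}$ for $i\ge1$. For $t=1,\dots,4$, define

$$\hat\Delta^i_{t,x}(y)=\frac{\sum_{l\in S_t}K^i(x-X_l)[\mathbf 1\{Y_l\le y\}-\tilde F_x(y)]}{|S_t|\,\tilde p(x)},\qquad
\hat\pi^i_t(x)=\frac{\sum_{l\in S_t}K^i(x-X_l)}{|S_t|\,\tilde p(x)}-\mathbf 1\{i=0\}.$$

Write

$$\kappa=2+\nu+s,\qquad\rho_1=\frac\gamma{2\gamma+d},\qquad\rho_2=\Big(1+\frac d{2\gamma}+\frac d{4\beta}\Big)^{-1},\qquad\rho_3=\frac{\kappa\beta}{2\beta+d},$$

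and put $\rho=\min(\rho_1,\rho_2,\rho_3)$ and $\varepsilon=n^{-\min(\rho_2,\rho_3)}$. Define the real number $I$ by $2^{\beta I}=\delta/\sqrt\varepsilon$, and let $i^*$ be the least integer with $2^{-\beta i^*}\le\delta^2$. We retain the combinations of levels in

$$\mathcal I_r=\Big\{(i_1,\dots,i_r)\in\{0,\dots,i^*\}^r:\ \sum_ti_t-\max_ti_t\le I\Big\}.$$

This set is empty if $\varepsilon>\delta^2$. The estimator $\hat m_L(x_0)$ is the following quantity, truncated to $[-L-1,L+1]$:

$$\begin{aligned}
&\int w(x)T_\delta(\tilde F_x)\,dx+\frac1{|S|}\sum_{l\in S}\frac{w(X_l)}{\tilde p(X_l)}\Lambda_1\big(\tilde F_{X_l};\mathbf 1\{Y_l\le\cdot\}-\tilde F_{X_l}\big)\\
&\quad+\sum_{r=2}^4\sum_{j=1}^rc_{jr}\sum_{i\in\mathcal I_r}\int w(x)\,\Lambda_j\big(\tilde F_x;\hat\Delta^{i_1}_{1,x},\dots,\hat\Delta^{i_j}_{j,x}\big)\prod_{t=j+1}^r\hat\pi_t^{i_t}(x)\,dx.
\end{aligned} \tag{4}$$

## 3 Asymptotic analysis

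We work under the following assumptions, where $0<\beta\le\gamma$, $\nu\ge0$, and $s\in\{-1\}\cup[0,\infty)$.

**A1:** The pairs $(X_l,Y_l)$, $l=1,\dots,n$, are independent copies of $(X,Y)$.

**A2:** On $[0,1]^d$, we have $p\ge1/L$, $\|p\|_{C^\beta}\le L$, and $\|x\mapsto F_x(y)\|_{C^\beta}\le L$ for every $y\in[0,1]$.

**A3:** For every $x$, the restriction of $F_x$ to $[0,1]$ belongs to $\mathcal F_s$.

**A4:** The regression function satisfies $\|m_L\|_{C^\gamma}\le L$.

**A5:** The score is bounded, is supported in $[\alpha,1-\alpha]$, and belongs to the Besov space $B^{1+\nu}_{1,\infty}$. That is, for some integer $k>1+\nu$, its $k$th difference with step $t$ has $L_1$ norm $O(t^{1+\nu})$.

**A6:** Near some point $u_0$, we have $J(u)=J_0(u)+J_1(u)\{\pm(u-u_0)\}_+^\nu$ for one choice of the sign, where $J_0$ and $J_1$ are infinitely differentiable and $J_1(u_0)\ne0$.

Assumption A6 says that $\nu$ is the exact order of the score, and it is used only for the lower bound. The scores (2) satisfy A5 and A6. Any score of bounded variation supported in $[\alpha,1-\alpha]$ satisfies A5 with $\nu=0$. The shape of $F_x$ outside $[0,1]$ is unrestricted, and for $s=-1$ the response may be discrete.

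Let $\mathcal P$ denote the set of distributions satisfying A2–A4. We write $a_n\lesssim a_n'$ if $a_n\le C(\log n)^Ca_n'$ for a constant $C$ that is uniform over $\mathcal P$. The first result explains why only the sum $\nu+s$ matters.

**LEMMA 3.1** *Suppose that A5 holds, $\kappa\le4$, and $F\in\mathcal F_s$. Let $2\le r\le5$ and $1\le j\le r$.*

*(i) We have $|T(F)-T_\delta(F)|\lesssim\delta^\kappa$.*

*(ii) Let $a_1,\dots,a_r\in(0,\delta]$ have minimum $a_*$. Let the functions $g_1,\dots,g_j$ and the numbers $g_{j+1},\dots,g_r$ satisfy $\sup|g_t|\lesssim a_t$. If $s\ge0$, suppose also that $\|g_t\|_{C^{1+s}}\lesssim1$. Then*

$$|\Lambda_j(F;g_1,\dots,g_j)\,g_{j+1}\cdots g_r|\lesssim
\begin{cases}\delta^\kappa+a_1\cdots a_r\,a_*^{-(r-2)/(\kappa-1)},&r<\kappa+1,\\ \delta^\kappa,&r\ge\kappa+1.\end{cases}$$

*(iii) If $\kappa\ge2$, then $\int_0^1|J_\delta^{(j-1)}\{F(y)\}|\,dy\lesssim\delta^{2-r}$.*

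*For $s=-1$, parts (ii) and (iii) hold for every measurable $F$.*

Proof: Appendix A.1.

The next two theorems are the main result.

**THEOREM 3.2** *Under A1–A5, the estimator (4) with $h=n^{-\rho/\gamma}$ satisfies*

$$\sup_{P\in\mathcal P}E_P|\hat m_L(x_0)-m_L(x_0)|\lesssim n^{-\rho}.$$

Proof: Appendix A.2.

**THEOREM 3.3** *Under A1–A6, for every $\eta>0$ and all sufficiently large $n$,*

$$\inf_{\hat m}\sup_{P\in\mathcal P}E_P|\hat m-m_L(x_0)|\ge n^{-\rho-\eta},$$

*where the infimum is over all estimators. The bound remains valid if $X$ is known to be uniform on $[0,1]^d$.*

Proof: Appendices A.3 and A.4.

When Stone's exponent is strictly the smallest, the correction has no first-order cost.

**THEOREM 3.4** *Suppose that A1–A5 hold and $\rho_1<\min(\rho_2,\rho_3)$. With $h=n^{-1/(2\gamma+d)}/\log n$,*

$$(nh^d)^{1/2}\{\hat m_L(x_0)-m_L(x_0)\}\xrightarrow{\mathcal L}\mathcal N(0,\mathcal V),$$

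*where*

$$\mathcal V=\frac{\int K^2}{p(x_0)}\int\Big[\int_0^1J\{F_{x_0}(y)\}\big(\mathbf 1\{t\le y\}-F_{x_0}(y)\big)dy\Big]^2dF_{x_0}(t).$$

Proof: Appendix A.5.

Theorem 3.2 extends to stationary, absolutely regular series with geometrically decreasing mixing coefficients. It suffices to apply the estimator to every $\lceil C\log n\rceil$th observation. The total variation distance between this subsample and an independent one is at most $n$ times the mixing coefficient at that lag, which is $O(n^{-1})$ for large $C$.

## 4 Comparison of scores and estimators

**Choice of the score.** The exponent $\rho_2$ is the harmonic mean of $\rho_1$ and $2\beta/d$. Under A1–A6, Stone's exponent is therefore attainable if and only if

$$\beta\ge\beta^*=\max\Big\{\frac{d\rho_1}2,\ \frac{d\rho_1}{\kappa-2\rho_1}\Big\}.$$

For the trimmed mean without a density assumption, $\kappa=1$ and $\rho=\beta/(2\beta+d)$. In that case, the additional smoothness of $m_L$ does not improve the exponent at all.

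Tapering the score removes this defect. With $\nu=2$, the threshold $\beta^*$ for arbitrary responses is the same as for responses with very smooth densities. With $\nu\ge3$, the whole exponent is the same, because $\kappa\ge4$ implies $\rho_3>\rho_2$. Table 1 illustrates this. Changing the score changes the target in general. It does not do so if the conditional distributions are symmetric and the scores are symmetric with integral one.

Table 1. The threshold $\beta^*$ and, in parentheses, the minimax exponent at $\beta=1/3$, for the scores (2) and $d=\gamma=2$.

| Score | No density ($s=-1$) | Bounded density ($s=0$) | Lipschitz density ($s=1$) |
|---|---|---|---|
| $\nu=0$ (trimming) | 2 (1/8) | 1/2 (1/4) | 1/3 (1/3) |
| $\nu=1$ | 1/2 (1/4) | 1/3 (1/3) | 1/3 (1/3) |
| $\nu=2$ | 1/3 (1/3) | 1/3 (1/3) | 1/3 (1/3) |

**Orthogonal estimation.** A remainder of the order of the squared pilot error gives the exponent $\min\{\rho_1,2\beta/(2\beta+d)\}$. This equals $\rho$ when $\kappa=2$. Suppose that it is below $\rho_1$. Then Theorem 3.2 strictly improves on it for every $\kappa>2$, and Theorem 3.3 shows that it cannot be attained for $\kappa<2$.

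**Plug-in estimation.** The variance $\mathcal V$ is that of the plug-in estimators in Čížek, Tamine, and Härdle (2006). Their bandwidth conditions require more than $d$ derivatives of the joint density. For independent data and $\kappa\ge3$, Theorem 3.4 applies whenever $\beta\ge d/4$.

## 5 Conclusion

Under A1–A6, the regularity of the score and that of the response distribution enter the minimax exponent of L-regression only through their sum. When the conditional distribution is rough in the regressors, this sum decides whether a smooth regression function can be estimated at its usual rate. Our bounds agree in the exponent and do not identify factors of order $n^{o(1)}$. The estimator uses the smoothness indices, and we have not studied its finite-sample behaviour. We have also kept the design density $\beta$-smooth; rougher designs change the rates in related problems (Aronow and Lopatto, 2026; Hou and Li, 2026).

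## Appendix A: Proofs

### A.1 *Proof of Lemma 3.1*

Let $\psi_{lk}(u)=\psi(2^lu-k)$ be the wavelets, which are orthogonal to polynomials of degree at most five. Start the expansion at a fixed level $l_0$ so large that all basis functions meeting $[\alpha,1-\alpha]$ are supported in $[\alpha/2,1-\alpha/2]$. Then $J$ is a fixed $C^5$ function plus $\sum_{l\ge l_0}\sum_ke_{lk}\psi_{lk}$. By the wavelet characterization of Besov spaces (Härdle et al., 1998, Chapter 9), A5 gives

$$\sum_k|e_{lk}|\le C2^{-l\nu}.$$

Put $Q(u)=\int_0^1\mathbf 1\{F(y)<u\}dy$, so that $T(F)=\int JQ$. If $s\ge0$, then $Q=F^{-1}$ on $[\alpha/2,1-\alpha/2]$, and its $C^{1+s}$ norm there is bounded.

(i) We have $|\int\psi_{lk}Q|\le C2^{-l(2+s)}$. This follows from $|Q|\le1$ if $s=-1$, and from the vanishing moments otherwise. Summation over $k$ and over $2^{-l}<\delta$ proves the claim.

(ii) Put $g=g_1\cdots g_r$ and $\Pi=a_1\cdots a_r$. The fixed part of $J_\delta$ contributes $\lesssim\Pi$. Consider a level with $\mu=2^{-l}\in[\delta,1]$. If $s=-1$, supremum norms bound its contribution by $\lesssim\mu^{\nu+1-j}\Pi=\mu^{\kappa-j}\Pi$.

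If $s\ge0$, its contribution is

$$-\sum_ke_{lk}\int\psi_{lk}^{(j-1)}(u)\,g\{Q(u)\}\,Q'(u)\,du.$$

The product inequality $\|f_1f_2\|_{C^t}\le C(\|f_1\|_{C^t}\|f_2\|_\infty+\|f_1\|_\infty\|f_2\|_{C^t})$ (Hörmander, 1976, Appendix A) gives $\|g\|_{C^{1+s}}\lesssim\Pi/a_*$. The same bound holds for $g\circ Q$. Since $s\le2$, there are polynomials $P_1,P_2$ of degree at most two such that, on the support of $\psi_{lk}$,

$$|g\circ Q-P_1|\lesssim\Pi\min(1,\mu^{1+s}/a_*),\qquad|Q'-P_2|\le C\mu^s.$$

Here $P_1$ is either zero or a Taylor polynomial, and $|P_1|\lesssim\Pi$. Subtracting $P_1P_2$ from $(g\circ Q)Q'$ does not change the integral. The level therefore contributes

$$\lesssim\mu^{\nu+2-j}\,\Pi\,\{\mu^s+\min(1,\mu^{1+s}/a_*)\}.$$

There are $O(\log n)$ levels, $j\le r$, and $\nu\ge0$. In both cases, the total is thus

$$\lesssim\Pi\max_{\delta\le\mu\le1}\big\{\mu^{\kappa-r}+\mu^{2-r}\min(1,\mu^{\kappa-1}/a_*)\big\}.$$

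If $r\ge\kappa+1$, this is at most $\Pi\delta^{\kappa-r}+(\Pi/a_*)\delta^{\kappa+1-r}\le2\delta^\kappa$. If $r<\kappa+1$, the first term gives at most $\Pi+\delta^\kappa$. For the second term, apply $\min(1,t)\le t^{(r-2)/(\kappa-1)}$.

(iii) If $s\ge0$, the integral is at most $L\|J_\delta^{(j-1)}\|_1$, and level $l$ contributes $O(2^{l(j-2-\nu)})$. If $s=-1$, then $\nu\ge1$, and level $l$ contributes $O(2^{l(j-1-\nu)})$ to the supremum norm. Both bounds are $O(\delta^{2-r})$. ∎

### A.2 *Proof of Theorem 3.2*

If $\kappa>4$, decrease $\nu$, and also $s$ if it is positive, until $\kappa=4$. The assumptions remain valid with other constants. The value of $\varepsilon$ does not change, because $\rho_2<4\beta/(2\beta+d)$. Hence we may assume $\kappa\le4$ and $\varepsilon\ge\delta^\kappa$.

**The pilot.** Put $G(x,y)=p(x)F_x(y)$. By A2, convolution with $K_t$ changes $p$ and $G(\cdot,y)$ by $O(t^\beta)$ near $x_0$.

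At a fixed grid point, split $K$ into its positive and negative parts. The two resulting sums in $\check F_x$ and their means are monotone in $y$. Their maximal deviation is therefore controlled, up to $O(1/n)$, by the values and left limits at $O(n)$ nonrandom points. Since $|S_0|b^d\delta^2\ge1/\log n$, Bernstein's inequality and a union bound give

$$\sup_{x,y}\big\{|\tilde p(x)-p(x)|+|\tilde F_x(y)-F_x(y)|\big\}\le C\delta\log n \tag{A1}$$

near $x_0$, with probability $1-O(1/n)$. The complementary event is negligible because the estimator is bounded. From now on, we condition on $S_0$ and assume (A1).

**The expansion.** By Lemma 3.1(i), $|m_L(x)-T_\delta(F_x)|\lesssim\delta^\kappa$. Expand $T_\delta(F_x)$ about $\tilde F_x$ to order four. The remainder is a value of $\Lambda_5$ at a convex combination of $F_x$ and $\tilde F_x$, so it is $\lesssim\delta^\kappa$ by Lemma 3.1(ii).

In the term of order $j$, substitute $F_x-\tilde F_x=\Delta_x/(1+\pi)$ and expand $(1+\pi)^{-j}$ with remainder $O(|\pi|^{5-j})$. The lemma with $r=5$ bounds this error by $\lesssim\delta^\kappa$ as well. Thus (3) differs from $m_L(x)$ by $\lesssim\delta^\kappa$. Moreover, $|\int wm_L-m_L(x_0)|\le Ch^\gamma$ by A4.

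The first line of (4) is unbiased for the integral of the terms of degree zero and one in (3). Denote its centred version by $Z_n$. The functions $J_\delta$ are uniformly bounded, so $EZ_n^2\le C/(nh^d)$.

**Bias of the remaining terms.** If $\varepsilon>\delta^2$, the second line of (4) is absent. By Lemma 3.1(ii), the terms of (3) with $r\ge2$ are then $\lesssim\delta^\kappa+\delta^2\lesssim\varepsilon$.

Otherwise, write $\varepsilon=\delta^{2+e}$, where $0\le e\le\kappa-2\le2$. Let $\Delta_x^i$ and $\pi^i(x)$ be the means of $\hat\Delta^i_{t,x}$ and $\hat\pi^i_t(x)$. By A2 and (A1), both are $\lesssim\delta2^{-\beta i}$ in absolute value. If $s\ge0$, then $\|\Delta^i_x\|_{C^{1+s}}\le C$ by A3.

The sums of these means over $i\le i^*$ differ from $\Delta_x$ and $\pi(x)$ by $O(\delta^3)$. By Lemma 3.1(iii), using these sums in (3) causes an error $\lesssim\delta^{2-r}\delta^{r-1}\delta^3=\delta^4\le\varepsilon$. Each retained combination of levels is estimated without bias, because its factors use different subsamples. It remains to bound each of the $O(\log^4n)$ omitted combinations.

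By Lemma 3.1(ii), only $r<\kappa+1$ needs attention. Put $\varrho=(r-2)/(\kappa-1)<1$. Order the levels as $i_1\ge\dots\ge i_r$, and put $a_t=\delta2^{-\beta i_t}$ and $\Sigma=i_2+\dots+i_r$. For an omitted combination, $\Sigma>I$, so $2^{-\beta\Sigma}\le\delta^{e/2}$. Since $i_1\ge\Sigma/(r-1)$,

$$a_1^{1-\varrho}a_2\cdots a_r\le\delta^{r-\varrho}\,2^{-\beta\Sigma(r-\varrho)/(r-1)}\le\delta^{(r-\varrho)(r-1+e/2)/(r-1)}.$$

For $r=2$, the last exponent is $2+e$. For $r\ge3$, the inequalities $\kappa-1\ge1+e$ and $e\le2$ give

$$r-\varrho\ge2+\frac{(r-2)e}{1+e},\qquad r-1+\frac e2\ge1+e.$$

Consequently,

$$(r-\varrho)(r-1+e/2)\ge2(r-1)+e+(r-2)e=(r-1)(2+e).$$

Every omitted combination is therefore $\lesssim\varepsilon$.

**Variance of the remaining terms.** A retained term has the form $\iint c(x,y)\prod_{t\le r}\hat g_t(x,y)\,dy\,dx$ with independent factors $\hat g_t$. By Lemma 3.1(iii), $\int|c(x,y)|dy\lesssim\delta^{2-r}|w(x)|$. Each factor has mean $\lesssim\delta$ in absolute value. With $b_t=2^{-i_t}b$ and $|\cdot|$ the maximum norm,

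$$|\operatorname{cov}\{\hat g_t(x,y),\hat g_t(x',y')\}|\le\frac Cn\big[b_t^{-d}\mathbf 1\{|x-x'|\le4b_t\}+1\big]\le C\delta^22^{di_t}. \tag{A2}$$

Write each factor as its mean plus a centred part. The variance is then a sum over the nonempty sets of centred factors.

In each such set, apply the first bound of (A2) to a factor of highest level. Its integral against $|w(x)w(x')|$ is $O\{1/(nh^d)\}$. Apply the second bound to the other centred factors, whose levels sum to at most $I$. The variance is thus

$$\lesssim\delta^{4-2r}\,\delta^{2(r-1)}\,\frac{2^{dI}}{nh^d}=\frac{\varepsilon^{-d/(2\beta)}}{n^2h^d}.$$

**The risk.** We have shown that (4) equals $m_L(x_0)+Z_n+O(h^\gamma)+Z_n'$, where

$$E|Z'_n|\lesssim\varepsilon+(nh^d)^{-1/2}\big(\varepsilon^{-d/(2\beta)}/n\big)^{1/2}. \tag{A3}$$

For $h=n^{-\rho/\gamma}$, we have $h^\gamma=n^{-\rho}$, and $(nh^d)^{-1/2}\le n^{-\rho}$ because $\rho\le\rho_1$. The last term of (A3) is at most $n^{\rho_2\{d/(4\beta)+d/(2\gamma)\}-1}=n^{-\rho_2}$. ∎

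### A.3 *Proof of Theorem 3.3: the exponents $\rho_1$ and $\rho_2$*

Throughout Appendices A.3 and A.4, $X$ is uniform, $c>0$ is a small constant, and $b$ and $h$ are redefined as needed. We use the method of two priors (Tsybakov, 2009, Section 2.7.4). Suppose that the values of $m_L(x_0)$ under one prior on $\mathcal P$ exceed those under another by at least $\mu$, and that the two mixture distributions of the sample are within total variation distance $1/2$. Then the minimax risk is at least $\mu/8$.

Hölder norms are checked by scaling. If $|\partial^kg|\le at^{-|k|}$ for all multi-indices of order $|k|\le\lceil\beta\rceil$ and some $t\le1$, then $\|g\|_{C^\beta}\le Cat^{-\beta}$.

Fix infinitely differentiable functions $B,\bar B:\mathbb R^d\to[0,1]$ as follows. The function $B$ is supported in $(-1,1)^d$, and its integer translates sum to one. The function $\bar B$ is supported in $(-2,2)^d$ and equals one on $[-1,1]^d$. For $j\in\mathbb Z^d$, put $B_j(x)=B(x/b-j)$ and $\bar B_j(x)=\bar B(x/b-j)$.

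By A6, there is an open interval $\mathcal U\subset(0,1)$ around $u_0$ on which $J$ has the stated form, has bounded variation, and is not almost everywhere constant. Choose $H\in C_c^\infty(\mathcal U\setminus\{u_0\})$ with $\int JH=1$.

**The exponent $\rho_1$.** Let $h=n^{-1/(2\gamma+d)}$. Compare the conditional quantile functions $u$ and $u+ch^\gamma\bar B\{(x-x_0)/h\}H(u)$. Both models belong to $\mathcal P$, because $\beta\le\gamma$. Their values of $m_L(x_0)$ differ by $cn^{-\rho_1}$. Their $\chi^2$ divergence per observation is $O(c^2h^{2\gamma+d})=O(c^2/n)$. This gives a lower bound of order $n^{-\rho_1}$.

**The exponent $\rho_2$.** We may assume $\rho_2<\rho_1$, which implies $\gamma>2\beta$. We first find $V\in C_c^\infty(\mathcal U)$ with

$$\int JV=0,\qquad q(V):=\int JVV'=-\frac12\int V^2dJ\ne0.$$

Some $\chi\in C_c^\infty(\mathcal U)$ has $q(\chi)\ne0$, since otherwise polarization would show that $J$ is constant on $\mathcal U$. The functions $V_1=\chi\cos(\omega u)$ and $V_2=\chi\sin(\omega u)$ satisfy $q(V_1)+q(V_2)=q(\chi)$. Also $\int JV_i\to0$ as $\omega\to\infty$. For large $\omega$, one of the functions $V_i-H\int JV_i$ therefore has both properties.

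For small $\theta$, let $F^\theta$ be the inverse of $u\mapsto u+\theta V(u)$. It is smooth in $(\theta,y)$, the value $T(F^\theta)$ does not depend on $\theta$, and

$$F^\theta(y)=y-\theta V(y)+\theta^2V(y)V'(y)+O(|\theta|^3).$$

Let $\xi$ be a finitely supported variable whose first $N\ge2$ moments are standard normal, and let $\xi_j$ be independent copies. Put

$$h=n^{-\rho_2/\gamma},\qquad b=h^{\gamma/(2\beta)}\le h,\qquad a=cb^\beta,\qquad z(x)=a\bar B\{(x-x_0)/h\}.$$

Under the first hypothesis, $F_x=EF^{z(x)\xi}$. The map $z\mapsto T(EF^{z\xi})$ is smooth and equals $T(F^0)-q(V)z^2+O(|z|^3)$. Under the second hypothesis, $F_x=F^{\theta(x)}$, where

$$\theta(x)=z(x)\sum_j\xi_j\bar B_j(x)\Big/\Big\{\sum_j\bar B_j(x)^2\Big\}^{1/2},$$

and $m_L\equiv T(F^0)$. Since $a=cb^\beta$ and $a^2=c^2h^\gamma$, all these models lie in $\mathcal P$ for small $c$. The separation at $x_0$ is of order $a^2=c^2n^{-\rho_2}$.

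Let $\bar f$ and $f_{\boldsymbol\xi}$ be the joint densities under the two hypotheses. The variables $\theta(x)$ and $z(x)\xi$ share their first $N$ moments, so $Ef_{\boldsymbol\xi}-\bar f=O(a^{N+1})$ uniformly. For an independent copy $\boldsymbol\xi'$, the $\chi^2$ divergence of the two sample distributions satisfies

$$1+\chi^2=E(1+Z)^n\le Ee^{nZ},\qquad Z=\iint\frac{(f_{\boldsymbol\xi}-\bar f)(f_{\boldsymbol\xi'}-\bar f)}{\bar f}.$$

For large $N$, we have $nEZ=O(na^{2N+2})\to0$. The variable $Z$ depends on $O\{(h/b)^d\}$ independent pairs $(\xi_j,\xi_j')$, and each pair can change it by $O(a^2b^d)$. The bounded differences bound for exponential moments (McDiarmid, 1989) gives

$$Ee^{n(Z-EZ)}\le\exp(Cn^2a^4b^dh^d)=\exp(Cc^4).$$

For small $c$, this yields a lower bound of order $n^{-\rho_2}$.

### A.4 *Proof of Theorem 3.3: the exponent $\rho_3$*

We superpose known oscillations on the quantile function near $u_0$ and shift the probability scale by a random amount $\theta(x)$. In each cell, $\theta$ is adjusted so that one oscillation contributes a prescribed sign to $m_L$. The contributions of the other oscillations are cancelled in the direction $H$. The phase of the selected oscillation then conceals the sign, as a key does in a one-time pad.

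Fix $0<\eta<1/(d+2)$ and an integer $M\ge6/\eta$. Put

$$A=n^{-\{1+(d+2)\eta\}\beta/(2\beta+d)},\qquad\lambda=An^{-\eta},\qquad b=(A\log n)^{1/\beta}.$$

Let $\mu=c\lambda^\kappa$ if $s\ge0$, and $\mu=c\lambda^{\kappa+1}/A$ if $s=-1$. For large $n$, we have $n^{-\rho_3-C\eta}\le\mu\le\lambda$, where $C$ does not depend on $\eta$. It suffices to prove a lower bound of order $\mu$. We call a quantity *negligible* if it is $O(n^{-N})$ for every $N$, uniformly in its arguments. Distances between points are in the maximum norm.

**Step 1: cells and labels.** The cells are the $j\in\mathbb Z^d$ with $bj\in[-1,2]^d$. Number the residue classes modulo 3 by $1,\dots,3^d$, and call the number $\operatorname{col}(j)$ of the class of $j$ its colour. Put

$$\lambda_j=\lambda(200\cdot4^d)^{-\operatorname{col}(j)},\qquad\mathcal Z=\{0,\tfrac18,\dots,\tfrac78\}.$$

Let $\mathcal N_j$ be the set of cells $k$ with $|k-j|\le2$ and $\operatorname{col}(k)<\operatorname{col}(j)$. A *label* is a pair $(j,v)$ with $v\in\mathcal Z^{\mathcal N_j}$. To each label we attach the shift

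$$\vartheta_{jv}(x)=\sum_{k\in\mathcal N_j}\lambda_kv_k\bar B_k(x).$$

**Step 2: frequencies.** Put $r_0=2\cdot3^d$ and $N_0=M(2r_0+1)^d8^{5^d}$. Define $R_0<\dots<R_M$ by

$$R_i=R_{i-1}^{2(d+1)N_0+2},\qquad R_M=n^\eta.$$

Each $R_i$ is a positive power of $n$.

For large $n$, there exist frequencies $\omega_{jv}\in[1/\lambda_j,1.01/\lambda_j]$ with the following property. Let $1\le i\le M$, and take at most $N_0$ distinct labels whose cells are within distance $10R_{i-1}$ of each other. Then, for all integers $|q_{jv}|\le R_0$ that are not all zero,

$$\Big|\sum q_{jv}\lambda\omega_{jv}\Big|\ge R_i^{-1/2}. \tag{A4}$$

To see this, choose the frequencies one at a time. For each $i$, there are $O(R_{i-1}^{(d+1)N_0})$ conditions in which the new label has a nonzero coefficient and all other labels have been treated. Each excludes an interval of values of $\lambda\omega_{jv}$ of length at most $2R_i^{-1/2}$. The total excluded length is $O(1/R_0)$, whereas the admissible interval has length at least $0.01$.

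**Step 3: the random shift.** Let $\xi_{ik}$ be independent variables with a common infinitely differentiable density supported in $[-1,1]$. Define

$$\theta^\circ(x)=c_1\lambda\sum_{i=1}^MR_i\sum_{k\in\mathbb Z^d}\xi_{ik}\bar B\Big(\frac x{bR_i}-k\Big),\qquad\zeta_{jv}=\omega_{jv}\theta^\circ(bj).$$

The gradient of $\theta^\circ$ is $O(c_1\lambda/b)$. We can therefore fix $c_1>0$ so small that $|\theta^\circ|\le A/2$ and that $\omega_{jv}|\theta^\circ(x)-\theta^\circ(bj)|\le0.01$ on the support of $B_j$.

Choose two infinitely differentiable functions $\Psi$ and $\Omega$ of period one. The first satisfies $\Psi(t+1/2)=-\Psi(t)$ and equals one on $[-1/5,1/5]$. The second is nonnegative, is supported in $[-1/8,1/8]+\mathbb Z$, and satisfies $\sum_{z\in\mathcal Z}\Omega(t+z)=1$.

Given bits $\sigma_j\in\{0,1\}$, we draw adjustments $z_j\in\mathcal Z$ in increasing order of colour, using one independent auxiliary variable per cell. With $v(j)=(z_k)_{k\in\mathcal N_j}$, the conditional probability of $z_j=z$ is

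$$\Omega(\zeta_{j,v(j)}+z-\sigma_j/2).$$

Finally, put

$$\theta(x)=\theta^\circ(x)+\sum_k\lambda_kz_k\bar B_k(x),\qquad\varphi_{jv}(x)=\omega_{jv}\{\theta(x)-\vartheta_{jv}(x)\}.$$

For large $n$, we have $|\theta|\le A$ and $\partial^k\theta=O(\lambda b^{-|k|})$ for $|k|\ge1$.

Consider $\varphi_{j,v(j)}$ on the support of $B_j$. Adjustments of lower colour cancel against $\vartheta_{j,v(j)}$. Among the cells of the same colour, only $j$ contributes, and $\bar B_j=1$ there. Higher colours contribute at most $0.01$. Hence $\varphi_{j,v(j)}$ is within $0.03$ of $\zeta_{j,v(j)}+z_j$, and so within $1/5$ of $\sigma_j/2$ modulo one. It follows that

$$B_j(x)\Psi\{\varphi_{j,v(j)}(x)\}=(-1)^{\sigma_j}B_j(x)\qquad\text{for all }x. \tag{A5}$$

**Step 4: the conditional distributions.** Let $\chi_0$ be smooth, equal to one near zero, and compactly supported in $\mathcal U-u_0$. Put

$$\hat J(\omega)=\int\chi_0(t)J(u_0+t)e^{2\pi\mathrm i\omega t}dt.$$

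By A6 and the asymptotics of Fourier integrals with an endpoint singularity (Erdélyi, 1956, Section 2.8),

$$|\hat J(\omega)|\sim|J_1(u_0)|\,\Gamma(1+\nu)\,|2\pi\omega|^{-1-\nu}\qquad\text{as }|\omega|\to\infty.$$

Let $\Psi_l$ be the Fourier coefficients of $\Psi$; note that $\Psi_0=0$. The real functions

$$w_{jv}(t)=\sum_{l\ne0}\frac{\Psi_l}{\hat J(l\omega_{jv})}e^{2\pi\mathrm il\omega_{jv}t}$$

have $r$th derivatives of order $O(\lambda^{-1-\nu-r})$. Let $\chi_1$ be smooth, equal to one on $[-2,2]$, and supported in $(-3,3)$. Define

$$W(x,u)=\mu\,\chi_1\Big(\frac{u-u_0}A\Big)\sum_{j,v}B_j(x)\,w_{jv}\{u-u_0-\vartheta_{jv}(x)\}.$$

Only a bounded number of summands are nonzero at any $x$, so

$$\partial_x^k\partial_u^rW=O(\mu\lambda^{-1-\nu-r}b^{-|k|}). \tag{A6}$$

If $s\ge0$, let $Q^*(u)=u$. If $s=-1$, let $Q^*(u)=[u+D\{(u-u_0)/A\}]/2$, where $D$ is a smooth cdf whose density is supported in $[-4,4]$ and positive on $[-3,3]$. Away from $u_0$, the slope of $Q^*$ is a constant $c_2\in\{1,1/2\}$.

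By (A6), $|\partial_uW|\le Cc\,\partial_uQ^*$ in both cases. Thus $Q^0_x=Q^*+W(x,\cdot)$ is an increasing bijection of $[0,1]$ for small $c$. It is nonrandom and does not depend on the bits.

Choose $V_0\in C_c^\infty(\mathcal U)$ equal to one near $u_0$, with support disjoint from that of $H$. Put $T^*(\theta)=\int J(u)Q^*\{u+\theta V_0(u)\}du$. For $|\theta|\le A$ and $r\ge1$, the $r$th derivative of $T^*$ is $O(A^{1-r})$. Define

$$\tau(x)=-\frac1{c_2}\Big[T^*\{\theta(x)\}-T^*(0)+\mu\sum_j\sum_{v\ne v(j)}B_j(x)\Psi\{\varphi_{jv}(x)\}\Big].$$

Then $\partial^k\tau=O(Ab^{-|k|})$ for all $k$. The conditional quantile function of $Y$ is defined as

$$F_x^{-1}(u)=Q_x^0\{u+\theta(x)V_0(u)+\tau(x)H(u)\}. \tag{A7}$$

**Step 5: the regression function and membership in $\mathcal P$.** Insert (A7) into (1). The part $Q^*$ contributes $T^*(\theta)+c_2\tau$. The part $W$ contributes

$$\mu\sum_{j,v}B_j(x)\int J(u_0+t)\,\chi_1\Big(\frac{t+\theta}A\Big)\,w_{jv}(t+\theta-\vartheta_{jv})\,dt.$$

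If $\chi_1\{(t+\theta)/A\}$ is replaced by $\chi_0(t)$, the integral equals $\Psi(\varphi_{jv})$ exactly.

The function $J(u_0+t)[\chi_1\{(t+\theta)/A\}-\chi_0(t)]$ vanishes for $|t|\le A$. It is smooth, and its derivatives of order $r$ in $(t,\theta)$ are $O(A^{-r})$. Since $A\omega_{jv}\ge n^\eta$, repeated integration by parts shows that the error of the replacement is negligible. The same holds for its derivatives in $x$ of any fixed order. By (A5),

$$m_L(x)=T^*(0)+\mu\sum_j(-1)^{\sigma_j}B_j(x)+\text{a term negligible in }C^\gamma. \tag{A8}$$

Our two priors correspond to $\sigma\equiv0$ and $\sigma\equiv1$. Under them, $m_L=T^*(0)\pm\mu$ up to a negligible term. Hence A4 holds and the separation exceeds $\mu$.

Assumption A3 is immediate if $s=-1$. If $s\ge0$, (A6) gives $\|W(x,\cdot)\|_{C^{1+s}}\le Cc$. Then (A7) and its inverse are within $Cc+o(1)$ of the identity in $C^{1+s}$, which gives A3.

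For A2, first consider $(Q_x^0)^{-1}(y)$. It coincides with $(Q^*)^{-1}(y)$ unless both lie within $3A$ of $u_0$. In that region, use the variables $x/b$ and $u/\lambda$, and divide $Q^0_x(u)$ by $\lambda$ if $s\ge0$ and by $\lambda/A$ if $s=-1$. By (A6), the resulting function has bounded derivatives of each positive order, and its derivative in $u/\lambda$ is bounded away from zero. The implicit function theorem gives $\partial_x^k(Q^0_x)^{-1}(y)=O(\lambda b^{-|k|})$ for $|k|\ge1$.

Now $F_x(y)$ is a fixed smooth function of $\theta(x)$, $\tau(x)$, and $(Q_x^0)^{-1}(y)$. Therefore,

$$\partial_x^k\{F_x(y)-(Q^*)^{-1}(y)\}=O(Ab^{-|k|})\qquad\text{for all }k.$$

Since $Ab^{-\beta}=1/\log n$, A2 holds for large $n$.

**Step 6: reduction to moments of low order.** Observing $(X,Y)$ is equivalent to observing $(X,U)$, where $U=(Q_X^0)^{-1}(Y)$. This pair has a density $1+g(x,u)$. The function $g$ is a fixed smooth function of $(\theta(x),\tau(x),u)$, with $g=O(A)$ and $\int g\,du=0$. The function $g(x,\cdot)$ depends only on the values of $\theta^\circ$, the bits, and the auxiliary variables within distance $r_0b$ of $x$.

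We may replace the sample size by a Poisson variable with mean $2n$, which exceeds $n$ with probability tending to one. We pass from $\sigma\equiv0$ to $\sigma\equiv1$ by changing one bit at a time. There are $O(b^{-d})=O(n^2)$ bits. It suffices to show that changing a single bit $\sigma_{j_0}$ moves the mixture distribution by $O(n^{-3})$ in total variation.

For each $i$, choose $k_i$ with $|j_0/R_i-k_i|\le1/2$. The bump multiplying $\xi_{ik_i}$ equals one for $|x/b-j_0|\le R_i/2$ and vanishes for $|x/b-j_0|\ge3R_i$. Condition on all $\xi_{ik}$ other than these $M$ variables, and on the auxiliary variables of the cells with $|j-j_0|>3R_M$. Outside

$$\mathcal D=\{x\in[0,1]^d:|x/b-j_0|\le4R_M\},$$

the function $g$ is then fixed and does not depend on $\sigma_{j_0}$. By the independence properties of the Poisson process, only the observations in $\mathcal D\times[0,1]$ matter.

Relative to intensity $2n$, their likelihood ratio is $\mathcal L_g=\prod\{1+g(X_l,U_l)\}$. Under that reference measure, $\mathcal L_g\mathcal L_{g'}$ has mean $\exp(2n\langle g,g'\rangle)$, with the inner product of $L_2(\mathcal D\times[0,1])$. Let $E_0$ and $E_1$ be the conditional prior expectations for the two values of $\sigma_{j_0}$. Expanding the exponential gives

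$$\|E_0\mathcal L_g-E_1\mathcal L_g\|_2^2=\sum_{r\ge1}\frac{(2n)^r}{r!}\|E_0g^{\otimes r}-E_1g^{\otimes r}\|_2^2. \tag{A9}$$

By the choice of $A$,

$$n\|g\|_2^2=O\{n(bR_M)^dA^2\}=O\{n^{-2\eta}(\log n)^{d/\beta}\}.$$

The terms of (A9) with $r\ge M$ therefore sum to $O(n^{-\eta M})=O(n^{-6})$. The total variation distance is at most the square root of (A9). It remains to prove that

$$E_0\prod_{t=1}^rg(x_t,u_t)-E_1\prod_{t=1}^rg(x_t,u_t)\quad\text{is negligible for }r<M. \tag{A10}$$

**Step 7: proof of (A10).** One of the $M$ shells $4R_{i-1}<|x/b-j_0|\le4R_i$ contains none of the points $x_t$. Fix such an $i$, and call the points inner or outer according to their side of this shell.

Let $\mathcal C$ be the smallest set of cells that contains all $j$ with $\bar B_j(x_t)\ne0$ for some inner point, and that contains $\mathcal N_j$ whenever it contains $j$. It carries at most $N_0$ labels, and its cells are within $5R_{i-1}$ of $j_0$.

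Condition further on everything except $\xi=\xi_{ik_i}$ and the auxiliary variables of $\mathcal C$. The factors at outer points are then fixed, bounded, and independent of $\sigma_{j_0}$. At the inner points and at the centres $bj$ of the cells of $\mathcal C$, the variable $\xi$ enters $\theta^\circ$ only through the common term $c_1\lambda R_i\xi$. Thus

$$\zeta_{jv}=\text{constant}+c_1R_i\lambda\omega_{jv}\xi, \tag{A11}$$

and, for given adjustments, $\varphi_{jv}(x_t)-\zeta_{jv}$ does not depend on $\xi$.

Averaging the product of the inner factors over the auxiliary variables gives

$$\Xi_\sigma(\xi,\zeta)=\sum_{z\in\mathcal Z^{\mathcal C}}\ \prod_{j\in\mathcal C}\Omega(\zeta_{j,v(j)}+z_j-\sigma_j/2)\ \Theta_z\big(\xi,(\zeta_{jv})_{v\ne v(j)}\big), \tag{A12}$$

evaluated at (A11). Here $\Theta_z$ is the product of the inner factors for given adjustments $z$. It does not involve the bits. Nor does it involve the selected phases $\zeta_{j,v(j)}$, because these were omitted from the definition of $\tau$.

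Regard $\zeta$ in (A12) as a free variable on a torus of dimension at most $N_0$. The derivatives of $\Xi_\sigma$ of each order are bounded uniformly in $n$. For derivatives in $\xi$, this uses $\lambda R_i\le A$ and the bounds on $T^*$. Expand $\Xi_\sigma$ in a Fourier series in $\zeta$, with integer frequencies $q$, substitute (A11), and integrate over $\xi$.

- The terms with $\max|q_{jv}|>R_0$ have a negligible sum, by smoothness in $\zeta$.
- For the other terms with $q\ne0$, (A4) shows that the frequency in $\xi$ is at least $c_1R_i^{1/2}$. Repeated integration by parts against the smooth density of $\xi$ shows that their sum is negligible.
- The term $q=0$ is the integral of (A12) over the torus. For fixed $z$, each selected phase occurs only in its own factor $\Omega$, whose integral is $1/8$ for either value of $\sigma_j$. This term therefore does not depend on the bits.

This proves (A10). The total variation distance between the two mixtures thus tends to zero, and (A8) gives a lower bound of order $\mu$. Since $\eta$ can be arbitrarily small, this and Appendix A.3 prove Theorem 3.3. ∎

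### A.5 *Proof of Theorem 3.4*

The assumptions give $\rho_1<\min(\rho_2,\rho_3)<2\beta/d$. Both terms of (A3) are therefore smaller than $(nh^d)^{-1/2}$ by a power of $n$. Also $(nh^d)^{1/2}h^\gamma\to0$. Only $Z_n$ remains to be considered.

On the event (A1),

$$\sup_{|x-x_0|\le h}\int_0^1\big|J_\delta\{\tilde F_x(y)\}-J\{F_{x_0}(y)\}\big|\,dy\to0.$$

To see this, note that $\tilde F_x\to F_{x_0}$ uniformly. If $s=-1$, then $\rho_1<\rho_3$ and $\gamma\ge\beta$ force $\nu>0$, so $J$ is continuous and $J_\delta\to J$ uniformly. If $s\ge0$, use the convergence $J_\delta\to J$ in $L_1$, the inequality $\int_0^1|f\{F(y)\}|dy\le L\|f\|_1$ for $F\in\mathcal F_s$, and an $L_1$ approximation of $J$ by continuous functions.

It follows that the conditional variance of $(nh^d)^{1/2}Z_n$ converges to $\mathcal V$. Given $S_0$, this variable is a sum of independent centred terms, each bounded by $C(nh^d)^{-1/2}$. The Lindeberg theorem gives the limit. The final truncation is inactive with probability tending to one. ∎
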